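# Korpelevich's Extragradient Algorithm at the Critical Stepsize: Period Four and a Two-Point Average

Claude

*Autonomous unpublished manuscript*

**Abstract.** Korpelevich's extragradient algorithm may fail to find a saddle point when its stepsize equals $1/L$. We determine how it fails, for solvable variational inequalities whose operator is monotone and $L$-Lipschitz on the whole Hilbert space. The iterates always satisfy $z_{n+4}-z_n\to0$, and the residual of the average $(\bar z_n+\bar z_{n+2})/2$ of two midway points tends to zero. In finite dimensions this average converges to a solution, and copies of $x^2/2$ and $xy$ are the only obstructions to convergence of the algorithm itself. In infinite dimensions all weak cluster points of the average are solutions, but weak convergence can fail.

*2020 Mathematics Subject Classification.* 47J25, 47H05, 90C47.

*Key words and phrases.* Extragradient algorithm, critical stepsize, minimax, variational inequality, periodic orbit.

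## 1. Introduction

Consider the minimax problem

$$\min_{x\in C}\max_{y\in D}f(x,y)\tag{1.1}$$

over nonempty closed convex subsets $C,D$ of real Hilbert spaces $H_1,H_2$. Put $H=H_1\times H_2$ and $E=C\times D$. We take $f$ to be convex-concave and $L$-smooth on $H$, so that its saddle gradient $g=(\nabla_xf,-\nabla_yf)$ is monotone and $L$-Lipschitz. The saddle points form the solution set $E^*$ of the variational inequality (VI)

$$z^*\in E,\qquad \langle g(z^*),z-z^*\rangle\ge0\quad(z\in E).\tag{1.2}$$

We work with (1.2) under the following standing assumption.

**(A)** $E$ is a closed convex subset of a real Hilbert space $H$, the operator $g:H\to H$ is monotone and $L$-Lipschitz on all of $H$, where $L>0$, and $E^*\neq\emptyset$.

### 1.1. Korpelevich's Extragradient Algorithm

From $z_0\in E$, the extragradient (EG) algorithm [7] with stepsize $\alpha>0$ computes

$$\bar z_n=P_E(z_n-\alpha g(z_n)),\qquad z_{n+1}=P_E(z_n-\alpha g(\bar z_n)),\tag{1.3}$$

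where $P_E$ is the metric projection. The residual $r(z)=\|z-P_E(z-\alpha g(z))\|$ vanishes exactly on $E^*$.

**Theorem 1.1** ([7]; see [13, Theorem 4.6] for Hilbert spaces). *If (1.1) has a saddle point and $0<\alpha<1/L$, then $\{z_n\}$ converges weakly to a saddle point.*

For these stepsizes, $r(z_n)=O(n^{-1/2})$ by Cai, Oikonomou and Zheng [4]; see also [6]. Upadhyaya, Latafat and Giselsson [12] and Shen and Kılınç-Karzan [11] obtain $o(n^{-1/2})$. These estimates degenerate as $\alpha L\uparrow1$. For example, the bound on the squared residual in [12, Corollary 2.3] contains the factor $(1-\alpha^2L^2)^{-1}$.

### 1.2. The Critical Stepsize

Wang and Xu [13, Example 3.1] showed that Theorem 1.1 is false for $\alpha=1/L$. For $f(x,y)=\frac12x^2-\frac12y^2$ and $\alpha=1$, the sequence $\{z_n\}$ never moves. In their example, however, the midway point $\bar z_n$ is exactly the saddle point. The algorithm also fails for $f(x,y)=xy$ on $\mathbb R^2$, where each iteration with $\alpha=1$ is a quarter turn. In both examples the saddle point equals

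$$m_n:=\tfrac12(\bar z_n+\bar z_{n+2}).\tag{1.4}$$

This leads to our question. *Can EG fail in any other way at the critical stepsize, or does it always locate a solution?*

The main aim of this paper is to answer this question for nonlinear, constrained problems satisfying (A). We prove that $z_{n+4}-z_n\to0$ and $r(m_n)\to0$, with a mean-square rate that is uniform over $0<\alpha\le1/L$ (Theorem 3.2). In finite dimensions, $\{m_n\}$ converges to a solution and every limiting orbit is a copy of an orbit for $\frac12x_1^2+x_2y$ (Theorem 3.3). This gives an exact criterion for convergence of EG at $\alpha=1/L$ in finite dimensions (Theorem 3.4). Unlike Theorem 1.1, the convergence of $\{m_n\}$ does not extend to all Hilbert spaces, even weakly (Theorem 4.6).

Some facts about $\alpha=1/L$ were already known. The distances to solutions and certain residuals remain nonincreasing [11, 12]. The ergodic argument going back to Nemirovski [9] still bounds the gap of the average of *all* midway points. For the Chambolle–Pock method, asymptotic period two was observed on a bilinear example at the boundary stepsize [1]. We know of no earlier description of the limiting orbits of EG, nor of a convergence theorem at $\alpha=1/L$ for averages of bounded length.

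We do not use inverse strong monotonicity of $g$, which is asserted in [13, (2.7)] but fails for $f=xy$.

## 2. Preliminaries

Replacing $g$ by $\alpha g$, we assume in all lemmas and proofs that $\alpha=1$ and that $g$ is monotone and nonexpansive. Thus

$$M(x,y):=\langle g(x)-g(y),x-y\rangle\ge0,\qquad \Lambda(x,y):=\|x-y\|^2-\|g(x)-g(y)\|^2\ge0.$$

We write $N_E(z)$ for the normal cone of $E$ at $z$.

The first two lemmas show that $g$ is nearly affine on a segment when $M$ or $\Lambda$ is small. Lemma 2.1(a) uses the idea of the transportation formula [3], and Lemma 2.2(a) is Zarantonello's inequality [14].

**Lemma 2.1.** *For $x,y,z\in H$, put $m=\frac12(x+y)$, $\bar g=\frac12(g(x)+g(y))$ and $e=\bar g-g(m)$. Then*

(a) $\|e\|^2\le M(x,y)$ *and* $2|\langle e,x-y\rangle|\le M(x,y)$;

(b) $\Lambda(x,y)\le2\Lambda(x,z)+2\Lambda(y,z)+8\langle\bar g-g(z),e\rangle$.

*Proof.* With $w=m+e/2$ we have

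$$0\le2M(x,w)+2M(y,w)=M(x,y)-2\|e\|^2+2\langle g(w)-g(m),e\rangle\le M(x,y)-\|e\|^2.$$

Also, $4M(x,m)$ and $4M(y,m)$ equal $M(x,y)\pm2\langle e,x-y\rangle$. This proves (a). The parallelogram law gives

$$2\Lambda(x,z)+2\Lambda(y,z)-\Lambda(x,y)=4\|m-z\|^2-4\|\bar g-g(z)\|^2,$$

and (b) follows from $\|m-z\|\ge\|\bar g-g(z)-e\|$. ∎

**Lemma 2.2.** *For $x,y,z\in H$, put*

$$B(z;x,y)=\langle g(x)-g(z),y-z\rangle+\langle g(y)-g(z),x-z\rangle.$$

*Let $0<t\le1$ and $y_t=(1-t)z+ty$. Then*

(a) $\|g(y_t)-(1-t)g(z)-tg(y)\|^2\le t(1-t)\Lambda(y,z)$;

(b) $B(z;x,y)\le M(x,z)/t+tM(y,z)+(\|x-z\|+\|y-z\|)\sqrt{\Lambda(y,z)/t}$.

*Proof.* Let $e$ be the vector on the left of (a). Then

$$\|e\|^2+t(1-t)\|g(y)-g(z)\|^2=(1-t)\|g(y_t)-g(z)\|^2+t\|g(y_t)-g(y)\|^2\le t(1-t)\|y-z\|^2.$$

For (b), apply (a) in

$$0\le M(x,y_t)=M(x,z)-tB(z;x,y)+t^2M(y,z)-\langle e,x-y_t\rangle.\qquad∎$$

By (a), if $g$ agrees with an affine isometry on a set, then it does so on the convex hull of that set.

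For an orbit of (1.3), define

$$a_n=z_n-\bar z_n,\qquad b_n=z_n-z_{n+1},$$

$$p_n=a_n-g(z_n)\in N_E(\bar z_n),\qquad q_{n+1}=b_n-g(\bar z_n)\in N_E(z_{n+1}),$$

and $h_n=g(z_n)+q_n$ for $n\ge1$. The next lemma keeps the remainder terms in Korpelevich's inequality and in the residual monotonicity of [4] and [11, Lemma 6].

**Lemma 2.3.** *Let $u\in E^*$ and $R=\|z_0-u\|$. Then $\|z_n-u\|$ is nonincreasing and $\|\bar z_n-u\|\le2R$. There are numbers $\delta_n$ with $\sum_{n\ge1}\delta_n\le26R^2$ such that, for $n\ge1$, each of*

$$\Lambda(z_n,\bar z_n),\quad \Lambda(\bar z_n,z_{n+1}),\quad M(z_n,z_{n+1}),\quad \|p_n-q_n\|^2,\quad \|p_n-q_{n+1}\|^2,\quad \|h_n\|^2-\|h_{n+1}\|^2$$

*lies in $[0,\delta_n]$.*

*Proof.* Substituting the definitions and expanding gives

$$\begin{aligned}\|z_n-u\|^2-\|z_{n+1}-u\|^2={}&\Lambda(z_n,\bar z_n)+\|p_n-q_{n+1}\|^2+2\langle p_n,\bar z_n-z_{n+1}\rangle\\&+2\langle q_{n+1},z_{n+1}-u\rangle+2\langle g(\bar z_n),\bar z_n-u\rangle,\\[3pt]
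\|h_n\|^2-\|h_{n+1}\|^2={}&\Lambda(\bar z_n,z_{n+1})+2M(z_n,z_{n+1})+\|p_n-q_n\|^2+2\langle q_n,z_n-\bar z_n\rangle\\&+2\langle p_n,\bar z_n-z_{n+1}\rangle+2\langle q_{n+1},z_{n+1}-z_n\rangle.\end{aligned}$$

Every term on the right is nonnegative. Let $\delta_n$ be the sum of the two left sides. Since $u=P_E(u-g(u))$, we have $\|\bar z_n-u\|\le2\|z_n-u\|\le2R$. Hence $\|h_1\|=\|b_0+g(z_1)-g(\bar z_0)\|\le5R$, and telescoping finishes the proof. ∎

The last lemma is needed only for Theorem 4.6. It is a smooth form of the representations of monotone operators due to Krauss [8] and Fitzpatrick [5].

**Lemma 2.4.** *Let $H_0$ be a Hilbert space and $G\subset H_0\times H_0$ a nonempty monotone set. There is a convex-concave, $1$-smooth function on $H_0\times H_0$ whose saddle gradient satisfies $g(x+p,x+p)=(p,p)$ for all $(x,p)\in G$.*

*Proof.* Define

$$F(x,p)=\sup_{(x',p')\in G}\{\langle x,p'\rangle+\langle x',p\rangle-\langle x',p'\rangle\}.$$

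For $(x,p)\in G$, monotonicity shows that the supremum is attained at $(x,p)$. Thus $F$ is proper, convex and lower semicontinuous, and $(p,x)\in\partial F(x,p)$. Its Moreau envelope $\Phi$ therefore satisfies $\nabla\Phi(x+p,x+p)=(p,x)$, and $2\nabla\Phi-I$ is nonexpansive.

Put $f(x,y)=\Phi(x,y)-\frac12\|y\|^2$. Its saddle gradient has the required values, and $2g-I=\operatorname{diag}(I,-I)(2\nabla\Phi-I)$ is nonexpansive. Hence $g$ is monotone and nonexpansive. Monotonicity in each factor makes $f$ convex-concave. ∎

## 3. Korpelevich's Extragradient Algorithm at the Critical Stepsize

### 3.1. Asymptotic period four

**Theorem 3.2.** *Assume (A), let $0<\alpha\le1/L$, and put $R=\operatorname{dist}(z_0,E^*)$. Then*

$$\|z_{n+4}-z_n\|\to0\qquad\text{and}\qquad r(m_n)\to0.$$

*Moreover, there is an absolute constant $K$ such that*

$$\frac1N\sum_{n=1}^N\left(\|z_{n+4}-z_n\|^2+r(m_n)^2\right)\le\frac{KR^2}{N^{1/3}},\qquad N\ge1.\tag{3.1}$$

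The case $R=0$ is trivial, so we rescale to $R=1$. Put

$$\beta_n=\|b_n\|^2\le4,\qquad d_n=a_{n+1}-a_n,\qquad \varepsilon_n=\delta_n+\dots+\delta_{n+3}\le26.$$

The letter $K$ denotes absolute constants. For fixed $n$, we write $X\lesssim Y$ if $X\le Y+K\varepsilon_n^{1/3}$. For scalars or vectors, $X\approx Y$ means $\|X-Y\|\le K\varepsilon_n^{1/3}$.

**Lemma 3.5.** *For every $n\ge1$:*

(i) $\langle a_n,b_n\rangle\approx\beta_n/2$, $\ \langle b_n,b_{n+1}\rangle\approx0$ *and* $M(z_n,z_{n+2})\approx0$;

(ii) $\|d_n-b_{n+1}\|^2\lesssim2(\beta_n-\beta_{n+1})$ *and* $\|b_n+b_{n+2}\|^2\lesssim4(\beta_n-\beta_{n+2})$;

(iii) $M(\bar z_n,\bar z_{n+2})\lesssim9(\beta_n-\beta_{n+2})$ *and* $r(m_n)^2\lesssim20(\beta_n-\beta_{n+2})$;

(iv) $2\beta_{n+1}\le\beta_n+\beta_{n+2}+K\varepsilon_n^{1/6}$.

*Proof.* Write $j$ for the index $n+j$, and $\varepsilon$ for $\varepsilon_n$. Differences of orbit points, and of their images under $g$, are bounded by absolute constants.

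*Step 1: one iteration.* By Lemma 2.3, for $0\le j\le3$ we have $p_j\approx q_j\approx q_{j+1}\approx p_0$. Hence

$$g(z_j)+p_0\approx a_j\approx h_j,\qquad g(\bar z_j)+p_0\approx b_j.\tag{3.2}$$

For $j=0,1,2$ this gives $\|a_{j+1}\|^2\approx\|a_j\|^2$ and

$$M(z_j,z_{j+1})\approx-\langle b_j,d_j\rangle,\quad \Lambda(z_j,\bar z_j)\approx2\langle a_j,b_j\rangle-\beta_j,\quad \Lambda(z_j,z_{j+1})\approx\beta_j-\|d_j\|^2.$$

The first two left sides are at most $\varepsilon$. The third is at most $K\sqrt\varepsilon$, by Lemma 2.1 with $(x,y,z)=(z_j,z_{j+1},\bar z_j)$. Therefore

$$\begin{gathered}\langle b_j,d_j\rangle\approx0,\qquad \|d_j\|^2\approx\beta_j,\\ \langle a_j,b_j\rangle\approx\langle a_{j+1},b_j\rangle\approx\langle a_{j+1},d_j\rangle\approx-\langle a_j,d_j\rangle\approx\beta_j/2.\end{gathered}\tag{3.3}$$

*Step 2: two iterations.* Put

$$U=\langle b_0,b_1\rangle,\quad V=\langle d_0,d_1\rangle,\quad X=\langle b_0,d_1\rangle,\quad Y=\langle d_0,b_1\rangle.$$

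From (3.2) and (3.3),

$$\begin{aligned}
M(z_0,z_2)&\approx-\langle d_0+d_1,b_0+b_1\rangle\approx-X-Y,\\
\Lambda(z_0,z_2)&\approx\|b_0+b_1\|^2-\|d_0+d_1\|^2\approx2(U-V),\\
\Lambda(\bar z_0,z_2)&\approx\|b_0+b_1-a_0\|^2-\|b_0-a_2\|^2\approx2(U+X+Y),\\
B(z_1;z_0,\bar z_1)&\approx\langle d_0,a_1\rangle+\langle b_1-a_1,b_0\rangle\approx U,\\
B(z_1;z_2,\bar z_0)&\approx\langle d_1,b_0-a_0\rangle-\langle b_0-a_1,b_1\rangle\approx X+\beta_1+V-U.
\end{aligned}$$

Both values of $B$ are $\lesssim0$, by Lemma 2.2(b) with $t=(\varepsilon/26)^{1/3}$. (If $\varepsilon=0$, let $t\downarrow0$, here and in Step 4.) Since $M,\Lambda\ge0$, we get $0\lesssim-X-Y\lesssim U\lesssim0$. Thus

$$U\approx0,\qquad X+Y\approx0,\qquad M(z_0,z_2)\approx0,\qquad 2X\lesssim-2\beta_1+\Lambda(z_0,z_2).\tag{3.4}$$

This completes (i).

Set $\xi_j=d_j-b_{j+1}$ and $\zeta_j=d_{j+1}+b_j$. By (3.4),

$$\|\xi_0\|^2\approx\|\zeta_0\|^2\approx\beta_0+\beta_1+2X\lesssim\beta_0-\beta_1+\Lambda(z_0,z_2).\tag{3.5}$$

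Apply Lemma 2.1 with $(x,y,z)=(z_0,z_2,z_1)$. Part (a) gives $\|e\|^2\approx0$ and $\langle e,z_0-z_2\rangle\approx0$. Also,

$$2(\bar g-g(z_1))\approx d_1-d_0=\zeta_0-\xi_0-(z_0-z_2).$$

Part (b) now yields

$$\Lambda(z_0,z_2)\lesssim4\langle\zeta_0-\xi_0,e\rangle\le\tfrac18\|\zeta_0-\xi_0\|^2+32\|e\|^2\lesssim\tfrac12\|\zeta_0\|^2.\tag{3.6}$$

Combining (3.5) and (3.6), we obtain

$$\|\xi_0\|^2\approx\|\zeta_0\|^2\lesssim2(\beta_0-\beta_1).$$

The same argument with indices increased by one gives $\langle b_1,b_2\rangle\approx0$ and $\|\xi_1\|^2\lesssim2(\beta_1-\beta_2)$. Since $\eta:=b_0+b_2=\zeta_0-\xi_1$, assertion (ii) follows.

*Step 3: the residual.* Let $\Delta=\beta_0-\beta_2$. Step 2 shows that $\beta_0-\beta_1\lesssim\Delta$. Since $\bar z_0-\bar z_2=2b_1+\xi_0+\zeta_0$, we have

$$M(\bar z_0,\bar z_2)\approx\langle b_0-b_2,\xi_0+\zeta_0\rangle=\langle2b_0-\eta,\xi_0+\zeta_0\rangle.$$

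Here $\langle b_0,\xi_0\rangle\approx0$, while

$$2\langle b_0,\zeta_0\rangle\approx\|\zeta_0\|^2+\beta_0-\beta_1\lesssim3\Delta,$$

$$|\langle\eta,\xi_0+\zeta_0\rangle|\le\tfrac12\|\eta\|^2+\|\xi_0\|^2+\|\zeta_0\|^2\lesssim6\Delta.$$

Hence $M(\bar z_0,\bar z_2)\lesssim9\Delta$. With $\bar p=(p_0+p_2)/2$, Lemma 2.1(a) and (3.2) give

$$\|g(m_0)+\bar p\|^2\lesssim2M(\bar z_0,\bar z_2)+\tfrac12\|\eta\|^2\lesssim20\Delta.\tag{3.7}$$

Let $x=P_E(m_0-g(m_0))$. Because $p_j\in N_E(\bar z_j)$,

$$\langle\bar p,x-m_0\rangle\le\tfrac14\langle p_0-p_2,\bar z_0-\bar z_2\rangle\approx0.$$

Since $m_0\in E$, the projection inequality gives

$$r(m_0)^2\le\langle g(m_0),m_0-x\rangle\lesssim\langle g(m_0)+\bar p,m_0-x\rangle\le\tfrac12\|g(m_0)+\bar p\|^2+\tfrac12r(m_0)^2.$$

This proves (iii).

*Step 4: approximate convexity of $\{\beta_n\}$.* The first inequality in (3.6) gives $\Lambda(z_0,z_2)\le K\varepsilon^{1/6}$. Hence $|V|\le K\varepsilon^{1/6}$ and $X\le-\beta_1+K\varepsilon^{1/6}$. Next,

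$$B(z_2;z_0,\bar z_2)\approx\langle d_0+d_1,a_2\rangle+\langle b_2-a_2,b_0+b_1\rangle\approx V-X+\langle b_0,b_2\rangle.$$

By (3.4) and Lemma 2.2(b) with $t=(\varepsilon/26)^{1/6}$, the left side is at most $K\varepsilon^{1/6}$. Thus $\beta_1\le-\langle b_0,b_2\rangle+K\varepsilon^{1/6}$, which implies (iv). ∎

*Proof of Theorem 3.2.* We have

$$z_n-z_{n+4}=(b_n+b_{n+2})+(b_{n+1}+b_{n+3}).$$

Sum the bounds in Lemma 3.5(ii) and (iii). The terms involving $\beta_n$ telescope, and Hölder's inequality gives $\sum_{n=1}^N\varepsilon_n^{1/3}\le104^{1/3}N^{2/3}$. This proves (3.1).

For convergence of the whole sequence it suffices to show that $\gamma_n:=\beta_n-\beta_{n+1}\to0$. By (ii), $\liminf\gamma_n\ge0$. By (iv), $\gamma_{n+1}\le\gamma_n+o(1)$. For each fixed $k$, therefore,

$$k\gamma_n\le\gamma_{n-k+1}+\dots+\gamma_n+o(1)\le4+o(1).$$

Hence $\limsup\gamma_n\le4/k$ for every $k$. ∎

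**Remark 3.1.** The inequalities $M\ge0$ and $\Lambda\ge0$ among the iterates and a solution do not suffice to prove Theorem 3.2. In $\mathbb C\times\mathbb R$, take $\theta=2\pi/k$ with $k\ge5$, put $t=\tan(\theta/2)$, and set

$$z_n=(e^{-in\theta},2),\qquad \bar z_n=((1-it)e^{-in\theta},0).$$

Assign $g(0)=0$, $g(z_n)=(ite^{-in\theta},2)$ and $g(\bar z_n)=i\sin\theta\,\bar z_n$. These data form an unconstrained EG cycle of length $k$. They satisfy

$$\Lambda(z_j,\bar z_n)=2\cos\theta\,(1-\langle z_j,\bar z_n\rangle)\ge0,\qquad M(z_j,\bar z_n)\ge4-\sqrt2,$$

and the remaining pairwise inequalities are immediate. By Theorem 3.2, the data have no monotone nonexpansive extension to the whole space. That pairwise inequalities do not guarantee such an extension was shown in [10].

### 3.2. Limiting orbits in finite dimensions

**Theorem 3.3.** *Assume (A), $\dim H<\infty$ and $\alpha=1/L$. Then $\{m_n\}$ converges to a point $c\in E^*$. The orbit starting from any cluster point of $\{z_n\}$ has the form*

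$$z'_j=c+s+v_j,\qquad \bar z'_j=c+v_j+v_{j+1},\tag{3.8}$$

*where $s,v_0,v_1$ are mutually orthogonal (possibly zero), $\|v_0\|=\|v_1\|$ and $v_{j+2}=-v_j$. On the convex hull of the points (3.8),*

$$g(z)=g(c)+LJ(z-c),\qquad\langle g(c),z-c\rangle=0,\tag{3.9}$$

*where $J$ is the linear isometry of $\operatorname{span}\{s,v_0,v_1\}$ with $Js=s$ and $Jv_j=-v_{j+1}$. In particular, every periodic orbit has least period $1$ or $4$.*

*Proof.* Let $z_{n_k}\to z'_0$. By continuity, $z_{n_k+j}\to z'_j$ for each $j$. Let $a_j,b_j,d_j,p_j,q_j$ now refer to this limiting orbit. Lemmas 2.3 and 3.5, together with $\gamma_n\to0$, give a vector $p$ and a number $\beta$ such that

$$p_j=q_{j+1}=p,\quad d_j=b_{j+1},\quad b_{j+2}=-b_j,\quad \langle b_j,b_{j+1}\rangle=0,\quad \|b_j\|^2=2\langle a_j,b_j\rangle=\beta.$$

Put $v_j=(b_j+b_{j+1})/2$. Then $v_{j+2}=-v_j$, $v_j\perp v_{j+1}$, $\|v_j\|^2=\beta/2$ and $b_j=v_j-v_{j+1}$. It follows that

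$$s:=a_j+v_{j+1}\qquad\text{and}\qquad c:=z'_j-v_j-s$$

do not depend on $j$. Moreover, $\langle s,b_j\rangle=\beta/2-\beta/2=0$. This gives (3.8), with $c=\lim m_{n_k}$. By Theorem 3.2, $c\in E^*$.

At the points (3.8) we have $g(z)+p=J(z-c)$. By Lemma 2.2(a), this holds on their convex hull, which contains $c$ and $c+s$. Thus $p=-g(c)$. As $p$ is normal to $E$ at each of the points (3.8), the function $\langle p,\cdot\rangle$ is constant on the hull. This proves (3.9).

It remains to show that $c$ does not depend on the subsequence. We claim that

$$\langle s,u-c\rangle\le0,\qquad u\in E^*.\tag{3.10}$$

Put $v=u-c$ and $w=g(u)-g(c)$. Since $u,c\in E^*$, we have $M(u,c)=0$. Also $\Lambda(c+s,c)=0$. Letting $t\downarrow0$ in Lemma 2.2(b) gives

$$\langle w,s\rangle+\langle s,v\rangle=B(c;u,c+s)\le0.$$

Repeated use of Lemma 2.1(a) gives $g(c+tv)=g(c)+tw$ for $t=2^{-k}$. For these $t$,

$$0\le\Lambda(c+s,c+tv)=2t\langle s,w-v\rangle+O(t^2).$$

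Hence $\langle s,v\rangle\le\langle s,w\rangle\le-\langle s,v\rangle$, proving (3.10).

Let $(c',s')$ come from another subsequence. Both $\|z_n-c\|$ and $\|z_n-c'\|$ converge, so $\langle z_n,c-c'\rangle$ converges. Each of $c+s$ and $c'+s'$ is the mean of two cluster points of $\{z_n\}$. Therefore $\langle c+s-c'-s',c-c'\rangle=0$, and (3.10) yields

$$\|c-c'\|^2=\langle s,c'-c\rangle+\langle s',c-c'\rangle\le0.\qquad∎$$

**Remark 3.2.** At $\alpha=1/L$, a fixed finite convex combination $\sum\lambda_jz_{n+j}+\sum\mu_j\bar z_{n+j}$ converges to a solution on every finite-dimensional problem satisfying (A) if and only if all $\lambda_j=0$ and $\sum\mu_ji^j=0$. Necessity follows from the two examples in Section 1.2, and sufficiency from (3.8). Thus (1.4) is the shortest such average.

The range $0<\alpha\le1/L$ for this average is also sharp. For $g(z)=Lz$, $E=H$ and $\alpha L>1$, the sequence $\{m_n\}$ is unbounded unless $z_0=0$.

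### 3.3. The two obstructions to convergence

The following conditions say that a solution carries a copy of the saddle gradient of $\frac L2x^2$ or of $Lxy$, respectively.

**(S)** There are $c\in E^*$ and $s\ne0$ with $c+s\in E$, $\langle g(c),s\rangle=0$ and $g(c+s)=g(c)+Ls$.

**(Q)** There are $c\in E^*$ and orthogonal vectors $v_0,v_1$ of equal positive length such that, with $v_{j+2}=-v_j$, we have $c+v_j\in E$ and $g(c+v_j)=g(c)-Lv_{j+1}$ for all $j$.

**Theorem 3.4.** *Assume (A), $\dim H<\infty$ and $\alpha=1/L$.*

(a) *The sequence $\{z_n\}$ converges to a solution for every $z_0\in E$ if and only if neither (S) nor (Q) holds.*

(b) *The sequence $\{\bar z_n\}$ converges to a solution for every $z_0\in E$ if and only if (Q) does not hold.*

(c) *For problem (1.1), condition (Q) fails if $f$ is strictly convex in $x$, or strictly concave in $y$.*

*Proof.* The convex hull in Theorem 3.3 contains $c+s$ and every $c+v_j$. A limiting orbit with $s\ne0$ therefore gives (S), and one with $v_0\neq0$ gives (Q). This proves sufficiency in (a) and (b).

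For necessity, note that $-g(c)\in N_E(z)$ whenever $c\in E^*$, $z\in E$ and $\langle g(c),z-c\rangle=0$. Under (S), the choice $z_0=c+s$ thus gives $\bar z_n=c$ and $z_n=c+s\notin E^*$ for all $n$. Under (Q), inequality (1.2) forces $\langle g(c),v_j\rangle=0$. By Lemma 2.2(a), (3.9) holds on the square with vertices $c+v_j$. The choice $z_0=c+v_0/2$ then gives

$$z_n=c+\tfrac12v_n,\qquad \bar z_n=c+\tfrac12(v_n+v_{n+1}).$$

For (c), let $z=(x,y)$ and $z'=(x',y')$. The number $M(z,z')$ is the sum of the nonnegative quantities

$$f(x',y)-f(z)-\langle\nabla_xf(z),x'-x\rangle,\qquad f(z)+\langle\nabla_yf(z),y'-y\rangle-f(x,y')\tag{3.11}$$

and of the two obtained by exchanging $z$ and $z'$. Under (Q) we have $M(c,c+v_j)=0$, so strict convexity in $x$ forces $v_0,v_1\in\{0\}\times H_2$. The restriction of $f$ to the square would then have a nonzero skew-symmetric Hessian, which is impossible. The other case is symmetric. ∎

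## 4. Infinite-Dimensional Setting

Theorem 3.2 holds in every Hilbert space. We first derive what it implies about weak convergence.

**Theorem 4.5.** *Assume (A) and $\alpha=1/L$. Every weak cluster point of $\{m_n\}$ belongs to $E^*$. The sequence converges weakly if $E^*$ is a singleton, or if for some $L'<L$,*

$$\langle g(z)-g(z'),z-z'\rangle\le L'\|z-z'\|^2,\qquad z,z'\in E.\tag{4.1}$$

*Proof.* The sequence $\{m_n\}$ is bounded and $r(m_n)\to0$. The projection inequality gives $\liminf\langle g(m_n),z-m_n\rangle\ge0$ for each $z\in E$. By monotonicity, any weak cluster point $c$ satisfies $\langle g(z),z-c\rangle\ge0$ on $E$. Minty's lemma gives $c\in E^*$, which also settles the singleton case.

Assume (4.1), and put $s_n=(a_n+a_{n+2})/2$, so that $m_n+s_n=(z_n+z_{n+2})/2$. Lemmas 2.1(a) and 3.5(i), with (3.2) and (3.7), give

$$g(m_n+s_n)-g(m_n)-s_n\to0.$$

Hence $\|s_n\|^2\le(L'/L)\|s_n\|^2+o(1)$, and $s_n\to0$. If $c,c'$ are weak cluster points of $\{m_n\}$, then $\langle z_n,c-c'\rangle$ converges by Lemma 2.3. Consequently $\langle m_n,c-c'\rangle$ converges, and $c=c'$. ∎

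By (3.11), condition (4.1) holds if $\nabla_xf$ is $L'$-Lipschitz in $x$ and $\nabla_yf$ is $L'$-Lipschitz in $y$.

We now show that some additional assumption is necessary. The device of placing an orbit on a Gaussian curve and then extending the operator is taken from Bauschke and Tung [2].

**Theorem 4.6.** *There is an unconstrained, $1$-smooth convex-concave problem on a separable Hilbert space, having a saddle point, for which an EG orbit with $\alpha=1$ has neither $\{\bar z_n\}$ nor $\{m_n\}$ weakly convergent.*

*Proof.* Let $H_0=L^2(\mathbb R)\oplus\mathbb R^2$. The functions $v(t)=(2/\pi)^{1/4}e^{-(\cdot-t)^2}$ satisfy $\langle v(t),v(t')\rangle=e^{-(t-t')^2/2}$. Set

$$t_n=\sum_{j\le n}\frac1j,\quad u_n=v(t_n),\quad \omega_n=\tfrac14(\cos t_n,\sin t_n),\quad \rho_n=5\exp\Big(\frac{145}2\sum_{j>n}\frac1{j^2}\Big),$$

and $\mu_n=\rho_n-1\ge4$. In $H_0$ define

$$z_n=\rho_{n-1}u_{n-1},\quad b_n=z_n-z_{n+1},\quad y_n=u_n+\omega_n,\quad \bar z_n=y_n+b_n,$$

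$$a_n=z_n-\bar z_n=\mu_nu_n-\omega_n.$$

We claim that, for large $n_0$, the set

$$G=\{(0,0)\}\cup\{(y_n,b_n),(\bar z_n,a_n):n\ge n_0\}$$

is monotone.

With the decreasing sequence $S_n=\rho_ne^{72/n^2}$, we have

$$\langle b_n,v(t_n+\phi)\rangle=e^{-\phi^2/2}(S_ne^{-\phi/n}-\rho_n),\qquad\phi\in\mathbb R.\tag{4.2}$$

Thus $\sigma_n:=\langle b_n,u_n\rangle\ge360/n^2$. Also $n\|b_n\|\to5$. For large $n_0$ and $n\ge n_0$, it follows that $\|b_n\|\le6/n$ and $\sigma_n\ge10\|b_n\|^2$.

For distinct $n,k\ge n_0$, put $\phi=|t_k-t_n|$, $\tau=\|u_n-u_k\|$ and $l=\min(n,k)$. Then

$$\tau\ge\tfrac45\min(\phi,1)\ge\frac1{2l},\qquad |\mu_n-\mu_k|\le\frac Kl\min(\phi,1).$$

After increasing $n_0$, we therefore have

$$\|\omega_n-\omega_k\|\le\tau,\qquad \|b_n\|,\|b_k\|\le12\tau,\qquad|\mu_n-\mu_k|\le\tau/24.\tag{4.3}$$

There are four kinds of pairs to check. First, for $n<k$ and $\kappa=e^{-\phi^2/2}$, formula (4.2) gives

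$$\langle b_n-b_k,y_n-y_k\rangle=(1-\kappa)(\sigma_n+\sigma_k)+\kappa\left[S_n(1-e^{-\phi/n})-S_k(e^{\phi/k}-1)\right].$$

Since $2\phi\le k-n$, we have

$$1-e^{-\phi/n}\ge\frac\phi{n+\phi}\ge\frac\phi{k-\phi}\ge e^{\phi/k}-1.$$

Hence

$$\langle b_n-b_k,y_n-y_k\rangle=\langle b_n-b_k,u_n-u_k\rangle\ge0.\tag{4.4}$$

Second, by (4.3) and (4.4),

$$\begin{aligned}\langle a_n-a_k,\bar z_n-\bar z_k\rangle={}&\tfrac12(\mu_n+\mu_k)\tau^2-\|\omega_n-\omega_k\|^2+\mu_k\langle u_n-u_k,b_n-b_k\rangle\\&+(\mu_n-\mu_k)\langle u_n,b_n-b_k\rangle\ \ge\ 2\tau^2.\end{aligned}$$

Third, (4.4) implies $\langle b_n,u_n-u_k\rangle\ge-\tau\|b_k\|$. For $n\ne k$, therefore,

$$\begin{aligned}\langle a_k-b_n,\bar z_k-y_n\rangle&=\tfrac12\mu_k\tau^2-\tfrac12\|\omega_n-\omega_k\|^2+\mu_k\sigma_k+\langle b_n,u_n-u_k\rangle-\langle b_n,b_k\rangle\\&\ge\tfrac32\tau^2+40\|b_k\|^2-13\tau\|b_k\|\ge0.\end{aligned}$$

For $n=k$, the left side equals $\mu_k\sigma_k-\|b_k\|^2\ge0$.

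Finally, $\langle b_n,y_n\rangle=\sigma_n>0$ and $\langle a_n,\bar z_n\rangle=\mu_n(1+\sigma_n)-\frac1{16}>0$. This proves the claim.

Lemma 2.4 now supplies a convex-concave, $1$-smooth function with

$$g(0,0)=0,\qquad g(z_n,z_n)=(a_n,a_n),\qquad g(\bar z_n,\bar z_n)=(b_n,b_n).$$

The origin is a saddle point, and $\{(z_n,z_n)\}_{n\ge n_0}$ is an EG orbit with midway points $(\bar z_n,\bar z_n)$. The $\mathbb R^2$-component of $\bar z_n$ is $\omega_n$. Since $t_n\to\infty$ and $t_{n+1}-t_n\to0$, both $\omega_n$ and $(\omega_n+\omega_{n+2})/2$ accumulate at every point of a circle. ∎

## 5. Conclusion

Under (A), Korpelevich's algorithm with stepsize $1/L$ satisfies $z_{n+4}-z_n\to0$, and the average of $\bar z_n$ and $\bar z_{n+2}$ has vanishing residual. In finite dimensions this average converges to a solution, and the stall found in [13] and the bilinear quarter turn account for every failure of the algorithm. In infinite dimensions the average need not converge weakly.

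Three questions remain open.

1. Estimate (3.1) is a mean-square bound, weaker in order than the known bounds for a fixed $\alpha<1/L$. We do not know its best exponent.
2. We have not determined whether $\{z_{4n}\}$ must converge in finite dimensions.
3. Lemma 2.1(a) evaluates $g$ at a point that may lie outside $E$. Our results therefore do not cover operators that are monotone and Lipschitz only on $E$.

## References

[1] Banert, S.; Upadhyaya, M.; Giselsson, P. The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$. arXiv:2309.03998 (2023).

[2] Bauschke, H. H.; Tung, T. T. Cesàro means of firmly nonexpansive iterates need not converge strongly. arXiv:2605.25491 (2026).

[3] Burachik, R. S.; Sagastizábal, C. A.; Svaiter, B. F. $\varepsilon$-enlargements of maximal monotone operators: theory and applications. In *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, Kluwer, 1999, 25–43.

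[4] Cai, Y.; Oikonomou, A.; Zheng, W. Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities. arXiv:2204.09228 (2022).

[5] Fitzpatrick, S. Representing monotone operators by convex functions. *Proc. Centre Math. Anal. Austral. Nat. Univ.* **20** (1988), 59–65.

[6] Gorbunov, E.; Loizou, N.; Gidel, G. Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity. *PMLR* **151** (2022), 366–402.

[7] Korpelevich, G. M. The extragradient method for finding saddle points and other problems. *Ekonomika i matematicheskie metody* **12** (1976), no. 4, 747–756.

[8] Krauss, E. A representation of arbitrary maximal monotone operators via subgradients of skew-symmetric saddle functions. *Nonlinear Anal.* **9** (1985), 1381–1399.

[9] Nemirovski, A. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.* **15** (2004), 229–251.

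[10] Ryu, E. K.; Taylor, A. B.; Bergeling, C.; Giselsson, P. Operator splitting performance estimation: tight contraction factors and optimal parameter selection. arXiv:1812.00146 (2018).

[11] Shen, L.; Kılınç-Karzan, F. Parameter-free non-ergodic extragradient algorithms for solving monotone variational inequalities. arXiv:2604.07662 (2026).

[12] Upadhyaya, M.; Latafat, P.; Giselsson, P. A Lyapunov analysis of Korpelevich's extragradient method with fast and flexible extensions. *Math. Program.* (2026), doi:10.1007/s10107-025-02322-0; arXiv:2502.00119.

[13] Wang, J.; Xu, H. K. Stepsize choice for Korpelevich's and Popov's extragradient algorithms for convex-concave minimax problems. *Carpathian J. Math.* **39** (2023), no. 1, 315–323.

[14] Zarantonello, E. H. Projections on convex sets in Hilbert space and spectral theory. In *Contributions to Nonlinear Functional Analysis*, Academic Press, 1971, 237–424.
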